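# A Short Proof of Policy Bifurcation in Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Obstacles can force a control policy to switch abruptly as the state varies. Zou et al. explained this by showing that a safe Lipschitz policy that reaches a contractible goal has a contractible reachable tuple. They deduced that continuous policies can be suboptimal or infeasible. We prove these results at full strength with one formula and two inequalities. The proof never constructs the closed-loop flow. It chooses a trajectory through each point of a loop and checks continuity by comparison with a single fixed trajectory. No existence, uniqueness or continuous-dependence theorem for differential equations is invoked, and the only analytic tool is that a function with nonpositive derivative does not increase.

---

Safe reinforcement learning seeks policies that solve constrained optimal control problems (OCPs). These policies are usually neural networks, and so vary continuously with the state. Zou et al. [1] proved that this can rule out optimality, and even feasibility, when the safe region is not simply connected. They call the resulting need for an abrupt switch *policy bifurcation*.

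Related obstructions have a long history. Sontag [2, Sec. 2.2] explains, through a theorem of Milnor, why obstacles force discontinuous stabilizing feedback. Bhat and Bernstein [3] establish such an obstruction for rotational motion. Farber [4, Thm. 1] shows that a continuous motion planner exists only on a contractible space. Jongeneel and Moulay [5] survey the subject. The recurring idea, which we also use, is to read a family of trajectories as a homotopy.

The work lies in showing that this homotopy is continuous and stays in the required set. In [1], the Picard–Lindelöf theory supplies a state transition function, which is augmented by a clock and truncated at the horizon. The system is then restarted from every point of a loop. In this work, we observe that no restart is needed. Each reachable point already lies on a trajectory that is defined on the whole horizon, is safe, and ends in the goal. Working with these trajectories makes safety and arrival automatic, and reduces continuity to one line. That line rests on the classical Grönwall estimate [6, Sec. IV.12], which we prove where it is used.

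### Problem setting

The state space is $\mathcal X\subseteq\mathbb R^n$, the action space is $\mathcal U$, and the horizon is $T>0$. The constrained set $\mathrm X_{\mathrm{cstr}}=\{x\in\mathcal X: h(x)\le0\}$, the initial set $\mathrm X_{\mathrm{init}}$ and the goal set $\mathrm X_{\mathrm{goal}}$ are arbitrary subsets of $\mathcal X$. The constrained OCP maximizes the expectation of $\int_0^T\gamma^t r(x(t),u(t))\,dt$ subject to

$$
\dot x(t)=f(x(t),u(t)),\qquad x(t)\in \mathrm X_{\mathrm{cstr}}\quad(0\le t\le T),\qquad x(T)\in \mathrm X_{\mathrm{goal}}. \tag{1}
$$

An *open-loop solution* assigns to every $x(0)\in\mathrm X_{\mathrm{init}}$ a control and a trajectory satisfying (1). A policy $\pi:\mathcal X\to\mathcal U$ *represents* it if all these trajectories solve the closed-loop equation $\dot x=f(x,\pi(x))$. As in the proofs of [1], a continuous policy means a Lipschitz continuous one.

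## Results

### Suboptimality and infeasibility from one homotopy

The *reachable tuple* $\mathcal R$ is the union of the graphs of the trajectories. A set is *contractible* if each of its loops can be shrunk to a point without violating the constraint. For Lipschitz dynamics and a contractible goal set, we prove both theorems of [1].

**Suboptimality (Theorem 1):** an optimal solution whose reachable tuple is noncontractible is not represented by any continuous policy.

**Infeasibility (Theorem 2):** when the initial set is noncontractible, no continuous policy is feasible.

Both follow at once from Lemma 1, which contains the central result [1, Lemma 2] and is proved from first principles.

### Comparison with the earlier proof

The only complete written proof of these results that we know is the one in [1]. The table shows what becomes of its ingredients.

| Task | In [1] | Here |
|---|---|---|
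| Obtain the motion | Existence and uniqueness of a flow on $\mathcal X\times\mathbb R_{\ge0}$ | Use the trajectories given in the hypothesis |
| Stop at the horizon | A truncated augmented transition function, defined by cases | A convex combination of two times |
| Prove continuity | Cited joint continuity of the flow, then continuity of its truncation | Inequalities (2) and (4) |
| Stay safe and end in the goal | The semigroup law of the flow, used tacitly | True by construction |

## Discussion

The simplification is analytic, and we claim no new topological idea. A reader who grants continuity of the flow can prove Theorem 2 alone in a few lines by transporting an initial loop, as sketched in the caption of [1, Fig. 3]. On loops at time zero, our homotopy is exactly that one. Compared with that sketch, our argument imports no theorem on differential equations. The same few lines also handle loops spread over different times, which Theorem 1 requires.

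Removing the flow also shows how little is needed. The dynamics enter Lemma 1 only through the one-sided bound

$$
\langle \dot x-\dot y,\;x-y\rangle\le L\|x-y\|^2
$$

for pairs of trajectories. For absolutely continuous trajectories, it is enough that this hold almost everywhere. Both theorems therefore extend, with the same proof, to time-varying or discontinuous policies whose trajectories obey such a bound. In the setting of Theorem 2, a jump in the action is not enough: a feasible policy must separate trajectories at an unbounded relative rate. Mayhew and Teel [7] give related limits on discontinuous feedback in asymptotic stabilization.

## Methods

### Reachable tuple and topological concepts

**Definition 1 (Reachable tuple).** The reachable tuple of a set $\mathcal S$ of trajectories $x:[0,T]\to\mathcal X$ is

$$
\mathcal R=\{(x(t),t): x\in\mathcal S,\ 0\le t\le T\}.
$$

**Definition 2 (Contractibility).** A *loop* is a continuous map defined on the circle $S^1$. A *homotopy* in a set $\mathrm X$ is a continuous map $H:S^1\times[0,1]\to \mathrm X$, and it joins the loop $H(\cdot,0)$ to the loop $H(\cdot,1)$. A set $\mathrm Y$ is *contractible within* $\mathrm X$ if $\mathrm Y\subseteq \mathrm X$ and every loop in $\mathrm Y$ is homotopic in $\mathrm X$ to a constant loop. Unless stated otherwise, $\mathrm X$ is $\mathrm X_{\mathrm{cstr}}$ for sets of states, and $\mathrm X_{\mathrm{cstr}}\times\mathbb R_{\ge0}$ for sets of state-time pairs.

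These are the notions of [1]. Using $S^1$ makes explicit that a loop stays closed while it is deformed. This is tacit in [1], and without it every loop could be shrunk along itself.

### Contractibility of the reachable tuple

**Lemma 1.** *Let $g:\mathcal X\to\mathbb R^n$ be Lipschitz with constant $L$, and let $\mathcal S$ be any set of solutions $x:[0,T]\to \mathrm X_{\mathrm{cstr}}$ of $\dot x=g(x)$. If all endpoints $x(T)$ lie in a contractible set $\mathrm G$, then $\mathcal R$ is contractible, even within $\mathrm X_{\mathrm{cstr}}\times[0,T]$.*

*Proof.* For $x,y\in\mathcal S$ we have $\frac{d}{dt}\|x-y\|^2=2\langle g(x)-g(y),x-y\rangle\le 2L\|x-y\|^2$. Hence $e^{-2Lt}\|x(t)-y(t)\|^2$ does not increase, and

$$
\|x(t)-y(t)\|\le e^{LT}\|x(\tau)-y(\tau)\|\qquad(0\le\tau\le t\le T). \tag{2}
$$

Let $s\mapsto(p(s),\tau(s))$ be a loop in $\mathcal R$. For each $s\in S^1$, choose any $x_s\in\mathcal S$ with $x_s(\tau(s))=p(s)$. For $\lambda\in[0,1]$, put

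$$
H(s,\lambda)=(x_s(\sigma),\sigma)\in\mathcal R,\qquad\text{where }\ \sigma=(1-\lambda)\tau(s)+\lambda T. \tag{3}
$$

Fix any $s_0$ and write $y=x_{s_0}$. Since $\tau(s)\le\sigma\le T$, inequality (2) gives

$$
\|H(s,\lambda)-(y(\sigma),\sigma)\|\le e^{LT}\|p(s)-y(\tau(s))\|. \tag{4}
$$

The map $(s,\lambda)\mapsto(y(\sigma),\sigma)$ is continuous, and the right side of (4) is continuous and vanishes at $s_0$. So $H$ is continuous at every point $(s_0,\lambda)$.

Thus $H$ is a homotopy in $\mathcal R\subseteq\mathrm X_{\mathrm{cstr}}\times[0,T]$ from the given loop to a loop in $\mathrm G\times\{T\}$. By hypothesis, the latter loop contracts in $\mathrm X_{\mathrm{cstr}}\times\{T\}$. ∎

When $f$ and $\pi$ are Lipschitz, so is the composite $g(x)=f(x,\pi(x))$. With this $g$ and $\mathrm G=\mathrm X_{\mathrm{goal}}$, Lemma 1 gives [1, Lemma 2].

### Suboptimality and infeasibility of continuous policies

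**Theorem 1 (Suboptimality).** *Let $f$ be Lipschitz and $\mathrm X_{\mathrm{goal}}$ contractible. If an optimal open-loop solution has a noncontractible reachable tuple, then no Lipschitz policy represents it.*

*Proof.* If a Lipschitz policy $\pi$ represented it, Lemma 1 would apply to its trajectories with $g(x)=f(x,\pi(x))$ and $\mathrm G=\mathrm X_{\mathrm{goal}}$. Their reachable tuple would then be contractible. ∎

**Theorem 2 (Infeasibility).** *The following conditions cannot all hold.*

1. **Policy:** *$\pi$ is Lipschitz on $\mathcal X$.*
2. **Dynamics:** *$f$ is Lipschitz on $\mathcal X\times\mathcal U$.*
3. **Safety:** *each point of $\mathrm X_{\mathrm{init}}$ starts a closed-loop trajectory that stays in $\mathrm X_{\mathrm{cstr}}$ on $[0,T]$.*
4. **Reachability:** *these trajectories lie in $\mathrm X_{\mathrm{goal}}$ at time $T$.*
5. **Goal set:** *$\mathrm X_{\mathrm{goal}}$ is contractible.*
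6. **Initial set:** *$\mathrm X_{\mathrm{init}}$ is noncontractible.*

*Proof.* Assume conditions 1–5, so that in particular $\mathrm X_{\mathrm{init}}\subseteq\mathrm X_{\mathrm{cstr}}$. If $\ell$ is a loop in $\mathrm X_{\mathrm{init}}$, then $(\ell,0)$ is a loop in the reachable tuple of these trajectories, and Lemma 1 contracts it. The state component of that contraction shrinks $\ell$ within $\mathrm X_{\mathrm{cstr}}$. Hence condition 6 fails. ∎

The existence of trajectories is not an added assumption. Conditions 3 and 4 of [1, Theorem 2] are statements about these very trajectories, written there as $F_\pi(x(0),t)$.

### Role of the hypotheses

The proofs are now complete. The following remarks concern their scope.

**Contractibility of the goal.** This hypothesis is not printed in [1, Theorem 1], but enters its proof through [1, Lemma 2]. It cannot simply be deleted. Take $\mathcal X=\mathcal U=\mathbb R^2$, $f(x,u)=u$ and $r=-\|u\|^2$, and let the constrained, initial and goal sets all be the unit circle. The zero policy is optimal, and its reachable tuple $S^1\times[0,T]$ is noncontractible.

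In Theorem 1 the hypothesis can, however, be replaced by contractibility of $\mathrm X_{\mathrm{init}}$. The reversed trajectories $t\mapsto x(T-t)$ solve $\dot x=-g(x)$ and end in $\mathrm X_{\mathrm{init}}$. Apply Lemma 1 to them, and reflect the resulting contraction by $t\mapsto T-t$.

**The Lipschitz condition.** Mere continuity of $g$ would not suffice in Lemma 1. Let $\mathrm X_{\mathrm{cstr}}$ be the unit circle, let $\mathrm G=\{(1,0)\}$, and put

$$
g(v,w)=\operatorname{sgn}(w)\sqrt{|w|}\;(w,-v).
$$

This continuous field moves both open half-circles toward $(1,0)$ at speed $\sqrt{|w|}$. The reciprocal speed has a finite integral over a half-circle, which we take as $T$. Every point of the circle then starts a solution that reaches $(1,0)$ by time $T$ and rests there. From $(-1,0)$, where solutions are not unique, we take one that leaves immediately. The reachable tuple of these solutions contains the noncontractible loop $S^1\times\{0\}$.
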